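\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{goal}[theorem]{Goal}
\numberwithin{equation}{section}

\title{Mixed controllability of the planar Stokes--heat system\\ and analyticity of the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lissy's mixed version of Douglas' theorem describes when one component of a linear system can be controlled exactly while another is controlled approximately. We show that this property can depend on the analyticity of the domain, even for constant coefficients. We consider the Stokes--heat (linearized Boussinesq) cascade in a smooth, bounded, simply connected planar domain, with Dirichlet conditions and with controls in both equations supported away from the boundary. This system is always null and approximately controllable. We prove that some control region allows one to stop the fluid exactly, while approximating an arbitrary temperature, if and only if the boundary is real analytic. If analyticity fails at a single point, a zero final velocity forces the final temperature to vanish near the whole boundary. The example of a thin ellipse shows that, in an analytic domain, the position of the control region still matters.
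\end{abstract}

\section{Introduction}

This note concerns the limits of the mixed majorization and factorization results of Lissy \cite{L}. These results combine Douglas' theorem on range inclusion \cite{Do} with its analogue for closures of ranges. They are applied in \cite[Proposition 3.1]{L} to a cascade of two heat equations. In any bounded $C^2$ domain, and from any open control region, the first component can be sent to zero while the second approaches any target. For that system the two roles can also be exchanged (see Remark \ref{rem:heat}).

Mixed controllability was proved earlier by Zuazua \cite{Z} for thermoelasticity. It has since been proved by Davron, Lissy and Marx \cite{DLM} for a heat--wave cascade; see also \cite[Section 5.2]{O} for a related exact--null problem. On the negative side, \cite[Proposition 2.3]{L} gives abstract operators for which the exact and the approximate objectives can be met separately but not together. It is also known that the null controllability of a single component may fail because of a space-dependent coupling \cite{ACD}. One may therefore ask whether a parabolic cascade with constant coefficients has both mixed properties as soon as it is null and approximately controllable.

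We replace the second heat equation by the Stokes system and find that the answer depends on the domain. Among smooth, bounded, simply connected planar domains, the fluid can be stopped with an almost arbitrary temperature, from some region away from the wall, exactly when the wall is real analytic (Theorem \ref{th:main}). In the analytic case we give a sufficient condition on the control region. In Section \ref{sec:ex} we show that a thin ellipse also imposes a necessary one. To our knowledge, these obstructions have not been observed before.

\subsection{The Stokes--heat cascade}

We identify $\mathbb R^2$ with $\mathbb C$ and write $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$, so that $\Delta=4\partial\bar\partial$. For $E\subset\mathbb C$ we put $E^*=\{\bar z:z\in E\}$.

Throughout, $\Omega$ is the interior of a Jordan curve $\Gamma$ of class $C^\infty$, and $T,\nu,\kappa>0$ are arbitrary. A \emph{control region} is a nonempty open set $\omega$ with $\overline\omega\subset\Omega$. We denote by $D_\omega$ the connected component of $\Omega\setminus\overline\omega$ adjacent to $\Gamma$. With $e_2=(0,1)$, consider the real system
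\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_t\theta-\kappa\Delta\theta=\mathbf 1_\omega h&\text{in }(0,T)\times\Omega,\\
\partial_tu-\nu\Delta u+\nabla p=\theta e_2+\mathbf 1_\omega f,\quad\operatorname{div}u=0&\text{in }(0,T)\times\Omega,\\
u=0,\quad\theta=0&\text{on }(0,T)\times\Gamma,\\
(u,\theta)(0)=(u^0,\theta^0)\in H\times L^2(\Omega).
\end{array}\right.
\end{equation}
Here $H$ is the space of divergence-free $L^2$ vector fields tangent to $\Gamma$, and the controls $f,h$ are square integrable. The solution $(u,\theta)$ belongs to $C([0,T];H\times L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega)^3)$.

\begin{goal}\label{goal}
For all $(u^0,\theta^0)\in H\times L^2(\Omega)$, $\theta^T\in L^2(\Omega)$ and $\varepsilon>0$, find $f,h$ such that $u(T)=0$ and $\|\theta(T)-\theta^T\|_{L^2(\Omega)}\leqslant\varepsilon$.
\end{goal}

The natural necessary conditions for this goal always hold.

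\begin{proposition}\label{nec}
For every $\Omega$ and $\omega$, system \eqref{sys} is null and approximately controllable. One can also achieve $\theta(T)=0$ with $u(T)$ arbitrarily close to any element of $H$. The set $\mathcal R$ of reachable final states is a vector space that does not depend on the initial state.
\end{proposition}

\begin{proof}
The heat equation and the Stokes system with Dirichlet conditions are null controllable, in any time and from any nonempty open set (see \cite{FI,LR} and \cite{FGIP,CG}). We send $\theta$ to zero on $(0,T/2)$, and then $u$ on $(T/2,T)$. By linearity, the final states of all solutions can therefore be reached from every initial state. Hence $\mathcal R$ contains $(U,0)$ for every Stokes eigenfunction $U$, and its second projection contains every Dirichlet eigenfunction. Both density statements follow.
\end{proof}

\subsection{The link with the mixed Douglas theorem and with free boundaries}

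Let $\mathcal B(f,h)$ be the final state of \eqref{sys} starting from zero. Let $\mathcal A(u^0,\theta^0,\theta^T)$ be $(0,\theta^T)$ minus the uncontrolled final state. Goal \ref{goal} is then \cite[Goal 1.4]{L} for $\mathcal A=(\mathcal A_1,\mathcal A_2)$ and $\mathcal B=(\mathcal B_1,\mathcal B_2)$.

The sufficient condition of \cite[Proposition 2.6]{L} has three parts: an inequality $\|\mathcal A_1^*\cdot\|\leqslant C\|\mathcal B_1^*\cdot\|$, the injectivity of $\mathcal B^*$, and the injectivity of the extension of $\mathcal B^*$ to a certain completion. By Proposition \ref{nec}, the first two always hold for \eqref{sys}. Our result shows that the third cannot be dropped, and that it fails for every control region when $\Gamma$ is not analytic.

\begin{remark}\label{rem:heat}
No such obstruction exists for the null controllable cascade $\partial_ty-\Delta y=\mathbf 1_\omega h$, $\partial_tz-\Delta z=y$ of \cite{L}. If $\varphi$ is a Dirichlet eigenfunction with eigenvalue $\lambda$, then $(y,z)=e^{\lambda(T-t)}(\varphi,(t-T)\varphi)$ is a free trajectory. So $(\varphi,0)$ is reachable, and one can have $z(T)=0$ with $y(T)$ in a dense set.
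\end{remark}

The role of analyticity can be guessed formally. If $u$ were smooth in time and $u(T)=0$, the pressure at time $T$ would satisfy $\Delta p=\partial_2\theta(T)$ near $\Gamma$ and $\nabla p=0$ on $\Gamma$. Such an overdetermined problem makes a smooth boundary analytic if the right-hand side is analytic across the boundary and does not vanish \cite{KN}. This principle is familiar from the Pompeiu problem \cite{W}, quadrature domains \cite{Sa} and non-scattering \cite{SS}. Vanishing right-hand sides are studied in \cite{SS2}, and some degenerate relations of this kind do hold on smooth non-analytic curves \cite{VV}.

There are three obstacles to applying this principle here. First, the control is only $L^2$ in time and the pressure is nonlocal, so $u$ need not be smooth in time, even far from $\omega$. Second, $\theta(T)$ is not known to extend across $\Gamma$. Third, $\partial_2\theta(T)$ does vanish at some points of $\Gamma$, possibly to high order. We treat the first by a Laplace transform. For the other two we use Vekua's complexification \cite{V} and Lewy's idea of continuing solutions through Volterra equations in the complex domain \cite{Le}.

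\section{Main result}

When $\Gamma$ is real analytic, its \emph{Schwarz function} $S$ is the holomorphic function near $\Gamma$ such that $S(z)=\bar z$ on $\Gamma$ (see \cite{Da}).

\begin{theorem}\label{th:main}
Let $\Omega\subset\mathbb R^2$ be bounded and simply connected, with boundary $\Gamma$ of class $C^\infty$, and let $T,\nu,\kappa>0$. The following are equivalent.
\begin{itemize}
\item[(i)] (mixed controllability) Goal \ref{goal} is fulfilled for some control region $\omega$.
\item[(ii)] (one nontrivial final state) For some control region $\omega$, there is a solution of \eqref{sys} with $u(T)=0$ and with $\theta(T)$ not identically zero in $D_\omega$.
\item[(iii)] (analyticity) $\Gamma$ is real analytic.
\end{itemize}
Moreover, under (iii), Goal \ref{goal} is fulfilled for every control region that contains a smooth Jordan curve $\gamma$ such that $S$ extends holomorphically to the annular domain between $\gamma$ and $\Gamma$.
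\end{theorem}

\begin{remark}
For the unit disc, $S(z)=1/z$, so any control region containing the centre is suitable. If the circle is modified by a nonzero smooth bump supported on a proper arc, however small, no control region is suitable.
\end{remark}

Clearly (i) implies (ii). The last assertion of the theorem shows that (iii) implies (i), since $\gamma$ may be taken close to $\Gamma$. We prove this assertion first.

\subsection{Construction of the controls}

Assume (iii), and let $\Lambda$ be the annular domain between $\gamma$ and $\Gamma$. By Proposition \ref{nec}, it suffices to show that $(0,\varphi)$ is the final state of some solution whenever $-\Delta\varphi=\lambda\varphi$, $\varphi|_\Gamma=0$ and $\varphi$ is real.

We first claim that $\partial\varphi|_\Gamma$ extends holomorphically to $\Lambda$. Since $\Gamma$ is analytic, $\varphi$ extends as a solution to a simply connected neighbourhood $\Omega'$ of $\overline\Omega$ \cite{MN}. By Vekua's theorem \cite[Chapter I]{V}, a solution of the Helmholtz equation in a simply connected domain $\Omega'$ has the form $\varphi(z)=V(z,\bar z)$, with $V$ holomorphic in $\Omega'\times\Omega'^*$. The function $a(z)=(\partial_zV)(z,S(z))$ is holomorphic near $\Gamma$ and equals $\partial\varphi$ on $\Gamma$.

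Fix $z_0\in\Gamma$ and put $J(x)=\sum_{j\geqslant0}(-\lambda x/4)^j/j!^2$. Near $(z_0,\bar z_0)$ we have Riemann's formula
$$V(z,w)=\int_{S^{-1}(w)}^zJ\big((z-\zeta)(w-S(\zeta))\big)\,a(\zeta)\,d\zeta .$$
Indeed, both sides solve $\partial_z\partial_wV=-\lambda V/4$, and they have the same Cauchy data on the noncharacteristic curve $w=S(z)$. Taking $w=\bar z_0$ and differentiating in $z$ gives
$$a(z)+\int_{z_0}^z(\bar z_0-S(\zeta))\,J'\big((z-\zeta)(\bar z_0-S(\zeta))\big)\,a(\zeta)\,d\zeta=\partial_zV(z,\bar z_0).$$
Let $\Lambda'$ be the annulus obtained by adding to $\Lambda$ a thin neighbourhood of $\Gamma$. This linear Volterra equation has a holomorphic kernel and right-hand side on $\Lambda'$. By Picard iteration, it has a holomorphic solution on the universal cover of $\Lambda'$. The solution agrees with $a$ along the lift of $\Gamma$, and $\Gamma$ generates the fundamental group of $\Lambda'$. So the solution is single-valued, which proves the claim.

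Along $\Gamma$ we have $2\operatorname{Re}(a\,dz)=d\varphi=0$. Thus $P=2\operatorname{Re}\int_{z_0}^za\,d\zeta$ is a single-valued harmonic function in $\Lambda'$, with the same Cauchy data as $\varphi$ on $\Gamma$. Take $\chi\in C^\infty(\overline\Omega)$ equal to $1$ near $\Gamma$ and to $0$ near $\gamma$ and inside $\gamma$, with $\operatorname{supp}\nabla\chi\subset\omega$. Set $\psi=(\chi P-\varphi)/\lambda$. Then $\Delta\psi=\varphi+g$ with $g\in C_c^\infty(\omega)$. Since $\psi$, $\nabla\psi$ and $\Delta\psi$ vanish on $\Gamma$, so does the Hessian of $\psi$. Hence the field
$$v=(-\partial_1\partial_2\psi,\ \partial_1^2\psi)=(\varphi+g)e_2-\nabla\partial_2\psi$$
is divergence free and vanishes on $\Gamma$. Let $m$ solve $m'+\nu\lambda m=e^{\kappa\lambda(T-t)}$ with $m(T)=0$. Then
$$\theta=e^{\kappa\lambda(T-t)}\varphi,\qquad u=m(t)v,\qquad h=0,\qquad f=(m'g-\nu m\Delta g)e_2$$
solve \eqref{sys} for a suitable pressure, and the final state is $(0,\varphi)$.\qed

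\subsection{What a zero final velocity imposes on the temperature}

From now on we fix a control region and a solution with $u(T)=0$. Put $O=\Omega\setminus\overline\omega$. We extend the controls by zero for $t>T$. By local parabolic regularity, $\theta$ is smooth on $(0,\infty)\times(O\cup\Gamma)$, and $\theta(T)$ is real analytic in $O$.

Let $v_0\in H^1_0(\Omega)$ solve $\partial\bar\partial v_0=\theta(T)$, and put $v_n=(\partial\bar\partial)^{n-1}\theta(T)$ in $O$ for $n\geqslant1$. The functions $v_n$ are real and smooth on $O\cup\Gamma$. For $n\geqslant1$, $v_n$ is a multiple of $\partial_t^{n-1}\theta(T)$. Hence
\begin{equation}\label{chain}
\partial\bar\partial v_n=v_{n+1}\ \text{ in }O,\qquad v_n=0\ \text{ on }\Gamma\qquad(n\geqslant0).
\end{equation}
We also fix $z_0\in\Gamma$, put $R=\operatorname{dist}(z_0,\omega)$, and write $B_s$ for the open disc of centre $z_0$ and radius $s$. The following facts are standard, but we need to know how the constant depends on $R$.

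\begin{proposition}\label{gev}
There are an absolute constant $A_0$ and constants $C_k$, independent of $n$, such that
\begin{equation}\label{gevrey}
\|v_n\|_{C^k(\overline\Omega\cap\overline B_{R/4})}\leqslant C_k(A_0/R^2)^n\,n!^2 .
\end{equation}
If $\partial v_n=0$ for all $n\geqslant1$ on a common arc of $\Gamma$ around $z_0$, then $\theta(T)=0$ in $D_\omega$.
\end{proposition}

\begin{proof}
Let $\vartheta$ be a smooth solution of $\partial_t\vartheta=\kappa\Delta\vartheta$ in $(t_0,T)\times(\Omega\cap B_s)$ that vanishes on $\Gamma$. Multiplying by $\xi^2\vartheta$ and then by $\xi^2\partial_t\vartheta$, with cutoffs $\xi$, gives Caccioppoli's inequality
$$\|\Delta\vartheta\|_{L^2((t_0+\tau,T)\times(\Omega\cap B_{s-\eta}))}\leqslant A_1\Big(\frac1{\eta^2}+\frac1{\kappa\tau}\Big)\|\vartheta\|_{L^2((t_0,T)\times(\Omega\cap B_s))},$$
with $A_1$ absolute. We apply it to $\theta,\dots,\Delta^{n-1}\theta$ with $\eta=R/(2n)$ and $\tau=T/(4n)$, starting from $s=R$ and $t_0=T/4$. Since $(1+C/n)^n\leqslant e^C$, we get
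$$\|\Delta^n\theta\|_{L^2((T/2,T)\times(\Omega\cap B_{R/2}))}\leqslant C(4A_1n^2/R^2)^n\leqslant C(4e^2A_1/R^2)^n\,n!^2 .$$
Taking the trace at $t=T$ and using local elliptic regularity shift $n$ by an amount depending only on $k$. This gives \eqref{gevrey} with $A_0=8e^2A_1$.

Following a device of Landis and Oleinik \cite{LO}, set
\begin{equation}\label{lift}
\mathcal V(s,x)=\sum_{n\geqslant0}\frac{(-4)^ns^{2n}}{(2n)!}\,v_n(x).
\end{equation}
For small $|s|$ and $x\in\Omega\cap B_{R/4}$, this function is harmonic in $(s,x)$, smooth up to $\Gamma$, and zero for $x\in\Gamma$. Under the last hypothesis of the proposition, $\partial_s^2\mathcal V$ has zero Cauchy data near $(0,z_0)$. Its extension by zero is then harmonic, so it vanishes near that point. Thus $v_1=\theta(T)$ vanishes near $z_0$, and in $D_\omega$ by analyticity.
\end{proof}

The vorticity $\varpi=\partial_1u_2-\partial_2u_1$ belongs to $L^2((0,T)\times\Omega)$ and satisfies $\partial_t\varpi-\nu\Delta\varpi=\partial_1\theta$ in $O$. It is therefore smooth in $(0,\infty)\times O$, although not necessarily up to $\Gamma$. Put $\varpi_n=\partial_t^n\varpi(T)$ in $O$. Then $\varpi_0=0$ and $\varpi_{n+1}=\nu\Delta\varpi_n+\partial_1\partial_t^n\theta(T)$, so that
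\begin{equation}\label{jets}
\varpi_{n+1}=4^n\Big(\sum_{j=0}^n\nu^j\kappa^{n-j}\Big)\partial_1v_{n+1}.
\end{equation}
In particular, each $\varpi_n$ is smooth up to $\Gamma$. Choose $\eta\in C^\infty([0,T])$ equal to $0$ near $0$ and to $1$ near $T$. For $\lambda\geqslant1$ put
$$\widehat\varpi_\lambda=\int_0^T\eta(t)e^{-\lambda(T-t)}\varpi(t)\,dt,$$
and use the same notation for other functions. The next statement says that smooth test functions do not see a possible boundary layer.

\begin{proposition}\label{layer}
Let $g\in C^\infty(\overline\Omega)$ vanish on a fixed neighbourhood of $\overline\omega$. For every $N$, as $\lambda\to+\infty$,
$$\int_\Omega\widehat\varpi_\lambda\,g=\sum_{n=0}^N\frac{(-1)^n}{\lambda^{n+1}}\int_\Omega\varpi_n\,g+\mathcal O(\lambda^{-N-1}),$$
uniformly for $g$ in bounded subsets of $C^\infty(\overline\Omega)$.
\end{proposition}

\begin{proof}
Put $Z=\widehat\varpi_\lambda-\sum_{n\leqslant N}(-1)^n\lambda^{-n-1}\varpi_n$ and $k=\sqrt{\lambda/\nu}$. Let $\mathcal N\subset O$ be a thin collar of $\Gamma$. In $O$ we have
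$$(\lambda+\nu\Delta)\widehat\varpi_\lambda=-\partial_1\widehat\theta_\lambda-\int_0^T\eta'(t)e^{-\lambda(T-t)}\varpi(t)\,dt,$$
and the last term is exponentially small in $L^2$. Taylor's formula at $t=T$ applies to $\theta$ up to $\Gamma$, and to $\varpi$ on compact subsets of $O$. Together with the recursion for $\varpi_n$, it gives
\begin{equation}\label{Zest}
\|Z\|_{L^2(\mathcal N)}\leqslant C,\qquad\|(\Delta+k^2)Z\|_{L^2(\mathcal N)}+\|Z\|_{L^2(K)}\leqslant C_K\lambda^{-N-1}\quad(K\Subset O).
\end{equation}

We now solve $(\Delta+k^2)\Psi=g$ approximately in $\mathcal N$, with zero Cauchy data on $\Gamma$. Let $(\rho,\sigma)$ be normal coordinates, where $\rho$ is the distance to $\Gamma$, and let $\mathcal J$ be their Jacobian. Then $\mathcal J^{1/2}\Delta\mathcal J^{-1/2}=\partial_\rho^2+L$, where $L$ is a second order operator with smooth coefficients that differentiates only in $\sigma$. Define
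$$\mathcal S\phi(\rho,\sigma)=\frac1k\int_0^\rho\sin\big(k(\rho-\rho')\big)\phi(\rho',\sigma)\,d\rho',\qquad\Psi=\mathcal J^{-1/2}\sum_{j=0}^{2N+1}\mathcal S(-L\mathcal S)^j(\mathcal J^{1/2}g).$$
The operator $\mathcal S$ commutes with $\partial_\sigma$ and has norm $\mathcal O(1/k)$ on $L^\infty$, while $\partial_\rho\mathcal S$ has norm $\mathcal O(1)$. So $\Psi$ is bounded in $C^1(\overline{\mathcal N})$, it has zero Cauchy data on $\Gamma$, and
$$(\Delta+k^2)\Psi=g-\mathcal J^{-1/2}(L\mathcal S)^{2N+2}(\mathcal J^{1/2}g)=g+\mathcal O(\lambda^{-N-1}).$$
Let $\xi\in C_c^\infty(\mathcal N\cup\Gamma)$ be equal to $1$ near $\Gamma$. Since $\xi\Psi\in H_0^2(\mathcal N)$, we may integrate by parts:
$$\int Z\,\xi g=\int\xi\Psi\,(\Delta+k^2)Z-\int Z\,[\Delta,\xi]\Psi+\mathcal O(\lambda^{-N-1}).$$
Both $[\Delta,\xi]\Psi$ and $(1-\xi)g$ are supported in a fixed compact subset of $O$. Hence \eqref{Zest} gives $\int Zg=\mathcal O(\lambda^{-N-1})$.
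\end{proof}

\begin{proposition}\label{constraint}
For each $n\geqslant0$ there is a function $a_n$, holomorphic in $\Omega\cap B_{R/2}$ and smooth up to $\Gamma\cap B_{R/2}$, such that $a_n=\partial v_n$ on an arc of $\Gamma$ around $z_0$. The arc does not depend on $n$.
\end{proposition}

\begin{proof}
Write $B=B_{R/2}$. For $z\notin\overline\Omega$ put $\mathcal Cg(z)=\int_\Omega g(y)(z-y)^{-1}dy_1dy_2$. We call a function on $B\setminus\overline\Omega$ \emph{extendible} if it is the restriction of a holomorphic function on $B$. Let $\chi\in C^\infty(\mathbb C)$ be equal to $0$ near $\overline\omega$ and to $1$ near $\overline B\cup(\mathbb C\setminus\Omega)$.

We have $\varpi=\Delta\psi$, with a stream function $\psi\in L^2(0,T;H^2_0(\Omega))$. Therefore
$$\mathcal C(\chi\widehat\varpi_\lambda)(z)=\int_\Omega\widehat\psi_\lambda(y)\,[\Delta_y,\chi]\frac1{z-y}\,dy_1dy_2=:\mathcal F_\lambda(z).$$
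The integrand is supported away from $\overline B$, so $(\mathcal F_\lambda)_{\lambda\geqslant1}$ is a bounded family of holomorphic functions on $B$. By Proposition \ref{layer}, it has a full asymptotic expansion $\mathcal F_\lambda\sim\sum_{n\geqslant1}c_n\lambda^{-n}$, locally uniformly on $B\setminus\overline\Omega$, with $c_{n+1}=(-1)^n\mathcal C(\chi\varpi_n)$.

We claim that each $c_n$ is extendible. Fix a closed disc $K_0\subset B\setminus\overline\Omega$ and a closed disc $K$ with $K_0\subset K\subset B$. By the two-constants theorem, there is $\tau\in(0,1)$ such that
$$\sup_K|F|\leqslant\big(\sup_{K_0}|F|\big)^\tau\big(\sup_B|F|\big)^{1-\tau}$$
for all bounded holomorphic $F$ on $B$. Take $N\geqslant n$ with $\tau(N+1)>n$. Solve the Vandermonde system $\sum_{i=0}^N\beta_i2^{-ij}=\delta_{jn}$, $0\leqslant j\leqslant N$, and put $\mathcal H_\lambda=\lambda^n\sum_i\beta_i\mathcal F_{2^i\lambda}$. Then $\mathcal H_\lambda=\mathcal O(\lambda^n)$ on $B$, and $\mathcal H_\lambda=c_n+\mathcal O(\lambda^{n-N-1})$ locally uniformly on $B\setminus\overline\Omega$. Hence
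$$\sup_K|\mathcal H_{2\lambda}-\mathcal H_\lambda|\leqslant C\lambda^{n-\tau(N+1)}.$$
So $\mathcal H_{2^j}$ converges uniformly on $K$, and its limit equals $c_n$ on $K\setminus\overline\Omega$. Exhausting $B$ by such discs $K$ proves the claim.

By \eqref{jets}, $\mathcal C(\chi\partial_1v_{n+1})$ is thus extendible for every $n\geqslant0$. So is $\mathcal Cg$ whenever $g$ is supported in $\operatorname{supp}\nabla\chi$. Modulo extendible functions, \eqref{chain} and Stokes' formula give
$$\mathcal C(\chi\partial_1v_{n+1})\equiv\frac d{dz}\,\mathcal C(\chi v_{n+1})\equiv\frac d{dz}\,\mathcal C\big(\bar\partial(\chi\partial v_n)\big)=\frac d{dz}\,\frac1{2i}\oint_\Gamma\frac{\partial v_n(y)}{z-y}\,dy .$$
Let $a_n^+$ and $a_n^-$ be the Cauchy integral $\frac1{2\pi i}\oint_\Gamma\partial v_n(y)(y-z)^{-1}dy$ inside and outside $\Gamma$. They are smooth up to $\Gamma$, where $\partial v_n=a_n^+-a_n^-$ by Plemelj's formula. We have shown that $(a_n^-)'$ is extendible. So, on the component of $B\setminus\overline\Omega$ adjacent to $z_0$, the function $a_n^-$ agrees with a function $\tilde a_n$ holomorphic in $B$. We take $a_n=a_n^+-\tilde a_n$.
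\end{proof}

\subsection{Complexification and a reflection principle}

We next give a version of Vekua's theorem for the chain \eqref{chain}, with estimates up to the boundary. Fix an absolute constant $\delta_0\in(0,1/12]$ with $128A_0\delta_0^2\leqslant1$, and put $\delta=\delta_0R$.

\begin{proposition}\label{vekua}
Let $\mathcal G\subset\Omega\cap B_\delta$ be a simply connected Lipschitz domain. There are functions $V_n$, holomorphic in $\mathcal G\times\mathcal G^*$ and smooth on its closure, such that
$$V_n(z,\bar z)=v_n(z),\qquad\partial_z\partial_wV_n=V_{n+1},\qquad\|V_n\|_{C^k}\leqslant C_k(4A_0/R^2)^n\,n!^2 .$$
\end{proposition}

\begin{proof}
Assume $z_0=0$. Take $\chi\in C_c^\infty(B_{3\delta})$ equal to $1$ on $B_{2\delta}$, and put $\tilde v_n=\mathbf 1_\Omega\chi v_n$. With $\mathbf n$ the outer normal and $ds$ the arclength on $\Gamma$,
$$\partial\bar\partial\tilde v_n=\tilde v_{n+1}+\mu_n,\qquad\mu_n=-\tfrac14\chi\,\partial_{\mathbf n}v_n\,ds+\mathbf 1_\Omega[\partial\bar\partial,\chi]v_n .$$
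Let $E_j(z)=|z|^{2j}(\log|z|^2-2h_j)/(\pi j!^2)$, where $h_j=\sum_{i=1}^j1/i$. Then $E_0$ is a fundamental solution of $\partial\bar\partial$, and $\partial\bar\partial E_{j+1}=E_j$. By induction,
$$\tilde v_n=\sum_{j=0}^ME_j*\mu_{n+j}+E_M*\tilde v_{n+M+1}.$$
Here and below we use $(n+j)!\leqslant2^{n+j}n!\,j!$. With \eqref{gevrey} and the choice of $\delta_0$, it shows that the last term tends to $0$ on $B_\delta$ as $M\to\infty$.

The supports of the $\mu_n$ do not meet $\mathcal G$. For $y\notin\mathcal G$, take the branch of $z\mapsto\log(z-y)$ on $\mathcal G$ whose imaginary part at a fixed point of $\mathcal G$ lies in $(-\pi,\pi]$. Define
$$V_n(z,w)=\sum_{j\geqslant0}\frac1{\pi j!^2}\int(z-y)^j(w-\bar y)^j\Big(\log(z-y)+\overline{\log(\bar w-y)}-2h_j\Big)\,d\mu_{n+j}(y).$$
To estimate a term, expand the two powers by the binomial formula. The derivatives of the resulting logarithmic potentials are Cauchy integrals. The part of the measure carried by $\Gamma$ has a smooth density, and the $C^k(\overline\Omega)$ norm of a Cauchy integral is bounded by a constant times the $C^{k+1}(\Gamma)$ norm of its density. The other part is supported at distance at least $\delta$ from $\mathcal G$. Since $|z|,|w|\leqslant\delta$ and $|y|\leqslant3\delta$, the $C^k$ norm of the $j$-th term is at most
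$$C_k(j+1)^{2k+2}\,\frac{(4\delta)^{2j}}{j!^2}\Big(\frac{A_0}{R^2}\Big)^{n+j}(n+j)!^2\leqslant C_k(j+1)^{2k+2}\,2^{-j}\Big(\frac{4A_0}{R^2}\Big)^nn!^2 .$$
This gives the convergence and the estimate. By construction, $V_n(z,\bar z)=v_n(z)$. The identity $\partial_z\partial_wV_n=V_{n+1}$ holds for $w=\bar z$, hence everywhere.
\end{proof}

The next proposition is the core of the proof, and it is independent of \eqref{sys}. Let $\Sigma$ be a closed disc centred at $0$, or the closed upper half of such a disc. Let $I\subset\Sigma\cap\mathbb R$ be a compact interval of positive length containing $0$. We write $A^\infty(\Sigma)$ for the functions that are smooth on $\Sigma$ and holomorphic inside. For a set $E$, let $\mathcal T(E)=\{(\alpha,\tau\alpha):\alpha\in E,\ 0\leqslant\tau\leqslant1\}$. Given $q\in A^\infty(\Sigma)$ without zeros, put
$$K_rU(\alpha,\beta)=\int_\beta^\alpha\!\int_0^\beta q(\alpha')\,r(\beta')\,U(\alpha',\beta')\,d\beta'\,d\alpha',\qquad[F](\alpha,\beta)=F(\alpha)-F(\beta).$$

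\begin{proposition}\label{refl}
Let $r\in L^1(I)$. For $n\geqslant0$, let $U_n\in C(\mathcal T(I))$ and $F_n,G_n\in A^\infty(\Sigma)$, with $F_n(0)=0$. Assume that, for some $A>0$, we have $\|U_n\|_\infty+\|F_n\|_{C^k}\leqslant C_kA^nn!^2$ for all $k,n$, and that
\begin{align}
U_n&=[F_n]+K_rU_{n+1}&&\text{on }\mathcal T(I),\label{R1}\\
G_n(\alpha)&=F_n'(\alpha)+q(\alpha)\int_0^\alpha r(\beta)\,U_{n+1}(\alpha,\beta)\,d\beta&&\text{on }I.\label{R2}
\end{align}
Assume also that some $G_n$ with $n\geqslant1$ does not vanish to infinite order at $0$. Then, near $0$, the function $r$ agrees almost everywhere on $I$ with a function that is continuous on $\Sigma$ and holomorphic inside $\Sigma$.
\end{proposition}

\begin{proof}
\emph{Step 1: $U_n$ as a function of $r$.} For small $\varepsilon$, let $I_\varepsilon$ and $\Sigma_\varepsilon$ be the intersections of $I$ and $\Sigma$ with $\{|\alpha|\leqslant\varepsilon\}$. Let $X=L^1(I_\varepsilon;\mathbb C)$. Let $Y$ be the space of continuous functions on $\Sigma_\varepsilon$ that are holomorphic inside, with the norm $2\varepsilon\sup|\cdot|$. The restriction map $Y\to X$ has norm at most $1$.

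Let $\varrho$ belong to the ball of radius $2$ of $X$ or of $Y$. The formulas below are read on $I_\varepsilon$ or on $\Sigma_\varepsilon$ accordingly, with integrals along segments. Constants do not depend on $\varepsilon$ or $\varrho$. Put $M(\alpha)=\int_{[0,\alpha]}|\varrho|\leqslant2$. By induction on $j$,
\begin{equation}\label{Kj}
|K_\varrho^jU(\alpha,\beta)|\leqslant\frac{\big(\|q\|_\infty|\alpha|\,M(\beta)\big)^j}{j!^2}\sup_{\mathcal T([0,\alpha])}|U| .
\end{equation}
So $U_n^\varrho=\sum_{j\geqslant0}K_\varrho^j[F_{n+j}]$ converges uniformly when $16A\|q\|_\infty\varepsilon\leqslant1$. If $\varrho\in Y$, then $\alpha\mapsto U_n^\varrho(\alpha,\tau\alpha)$ belongs to $Y$ for each $\tau\in[0,1]$. For small $\varepsilon$ we have $\|r\|_X\leqslant1$, and iterating \eqref{R1} shows that $U_n=U_n^r$ on $\mathcal T(I_\varepsilon)$.

\emph{Step 2: choice of the index.} Suppose that $F_n=\mathcal O(|\alpha|^m)$ for all $n\geqslant1$, where $m\geqslant1$ is an integer. Taylor's formula gives $|F_n|\leqslant C_mA^nn!^2|\alpha|^m$. By \eqref{Kj},
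\begin{equation}\label{Um}
|U_n^\varrho(\alpha,\beta)|\leqslant C_{m,n}|\alpha|^m\qquad(n\geqslant1).
\end{equation}
Then \eqref{R2} gives $G_n=\mathcal O(|\alpha|^{m-1})$ on $I$ for all $n\geqslant1$. By hypothesis, this cannot hold for every $m$. Let $m\geqslant1$ be the largest integer for which our supposition holds, and choose $l\geqslant1$ such that $F_l$ vanishes to order exactly $m$. Near $0$, the function $b=F_l'/q$ satisfies
\begin{equation}\label{bb}
C^{-1}|\alpha|^{m-1}\leqslant|b(\alpha)|\leqslant C|\alpha|^{m-1},\qquad|b'(\alpha)|\leqslant C|\alpha|^{m-2}.
\end{equation}

\emph{Step 3: an equation for $r$.} Define
\begin{align*}
s_\varrho(\alpha)&=\int_0^\alpha\varrho,\qquad\dot U_n^\varrho(\alpha,\beta)=F_n'(\alpha)+q(\alpha)\int_0^\beta\varrho(\beta')\,U_{n+1}^\varrho(\alpha,\beta')\,d\beta',\\
e_\varrho(\alpha)&=\int_0^\alpha\big(s_\varrho(\alpha)-s_\varrho(\beta)\big)\varrho(\beta)\,U_{l+1}^\varrho(\alpha,\beta)\,d\beta,\\
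\dot e_\varrho(\alpha)&=\varrho(\alpha)\int_0^\alpha\varrho(\beta)\,U_{l+1}^\varrho(\alpha,\beta)\,d\beta+\int_0^\alpha\big(s_\varrho(\alpha)-s_\varrho(\beta)\big)\varrho(\beta)\,\dot U_{l+1}^\varrho(\alpha,\beta)\,d\beta .
\end{align*}
By \eqref{R1}, we have $\partial_\alpha U_n=\dot U_n^r$ and $U_n(\alpha,\alpha)=0$. The function $e_r$ is absolutely continuous, with derivative $\dot e_r$.

Let $Q=(G_{l-1}-F_{l-1}')/q\in A^\infty(\Sigma)$. By \eqref{R2}, $Q(\alpha)=\int_0^\alpha r(\beta)U_l(\alpha,\beta)\,d\beta$ on $I_\varepsilon$. Differentiating and using Fubini's theorem, we get
$$\frac{Q'(\alpha)}{q(\alpha)}=\frac1{q(\alpha)}\int_0^\alpha r(\beta)\,\dot U_l^r(\alpha,\beta)\,d\beta=b(\alpha)s_r(\alpha)+e_r(\alpha)\qquad(\alpha\in I_\varepsilon).$$
The right-hand side is $o(|\alpha|^{m-1})$, so $Q'/q$ vanishes to order at least $m$ at $0$. By Taylor's formula with integral remainder, $Q'/(qb)$ belongs to $A^\infty(\Sigma_{\varepsilon_0})$ for some fixed $\varepsilon_0>0$. Let $r_0$ be its derivative. Dividing by $b$ and differentiating again gives
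\begin{equation}\label{fix}
r=r_0-\mathcal M(r)\quad\text{in }X,\qquad\text{where}\quad\mathcal M(\varrho)=\frac{\dot e_\varrho}{b}-\frac{b'e_\varrho}{b^2}.
\end{equation}

\emph{Step 4: contraction.} We have $|\dot U_{l+1}^\varrho|\leqslant C|\alpha|^{m-1}$. With \eqref{Um} and \eqref{bb}, this yields
$$|\mathcal M(\varrho)(\alpha)|\leqslant C\big(|\alpha|\,|\varrho(\alpha)|\,M(\alpha)+M(\alpha)^2\big).$$
If $\varrho\in Y$, the right-hand side tends to $0$ with $\alpha$, so $\mathcal M(\varrho)\in Y$. In both spaces, $\|r_0\|+\|\mathcal M(\varrho)\|\leqslant C\varepsilon$ on the ball of radius $2$. On this ball, $\mathcal M$ is a uniformly convergent series of continuous polynomial maps, hence a holomorphic map. By Cauchy's inequality, it is $C\varepsilon$-Lipschitz on the closed unit ball.

For small $\varepsilon$, the map $\varrho\mapsto r_0-\mathcal M(\varrho)$ is therefore a contraction of the closed unit ball of $X$, and of that of $Y$. The restriction to $I_\varepsilon$ of its fixed point in $Y$ is a fixed point in $X$. By \eqref{fix} and uniqueness, this restriction is $r$.
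\end{proof}

\subsection{End of the proof of Theorem \ref{th:main}}

Assume (ii), and let $z_0\in\Gamma$ be arbitrary. Let $\Phi$ be a conformal map from the upper half-plane onto $\Omega$ with $\Phi(0)=z_0$. By the Kellogg--Warschawski theorem, $\Phi$ is smooth up to the real axis and $\Phi'$ does not vanish there. Let $\Sigma$ be a closed upper half-disc with diameter $I$, so small that $\Phi(\Sigma)\subset B_\delta$ and that $\Phi(I)$ lies in the arc of Proposition \ref{constraint}. Apply Proposition \ref{vekua} with $\mathcal G$ the interior of $\Phi(\Sigma)$. For $\alpha\in\Sigma$ and $\beta\in I$, set
\begin{gather*}
q=\Phi',\qquad r(\beta)=\overline{\Phi'(\beta)},\qquad U_n(\alpha,\beta)=V_n\big(\Phi(\alpha),\overline{\Phi(\beta)}\big),\\
F_n(\alpha)=U_n(\alpha,0),\qquad G_n(\alpha)=\Phi'(\alpha)\,a_n(\Phi(\alpha)).
\end{gather*}
We have $\partial_\alpha\partial_\beta U_n=q(\alpha)r(\beta)U_{n+1}$. For $\beta\in I$ we also have $U_n(\beta,\beta)=0$ and $(\partial_\alpha U_n)(\beta,\beta)=G_n(\beta)$. Integrating gives \eqref{R1} and \eqref{R2}. The required bounds come from Proposition \ref{vekua}.

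On $I$ we have $2\operatorname{Re}G_n=(v_n\circ\Phi)'=0$. By Schwarz reflection, each $G_n$ is therefore analytic on the interior of $I$. If all the $G_n$ with $n\geqslant1$ vanished to infinite order at $0$, they would vanish on $I$. Proposition \ref{gev} would then give $\theta(T)=0$ in $D_\omega$, contrary to (ii).

So Proposition \ref{refl} applies. Near $0$, the function $\overline{\Phi'}|_I$ is the trace of a function $\tilde r$ that is continuous on an upper half-disc and holomorphic inside. By Morera's theorem, $\alpha\mapsto\overline{\tilde r(\bar\alpha)}$ continues $\Phi'$ holomorphically across the real axis. Since $\Phi'(0)\neq0$, the curve $\Gamma$ is analytic near $z_0$. This proves (iii).\qed

\section{An example: the ellipse}\label{sec:ex}

For $0<c<1$, let
$$\Omega=\Big\{x_1^2+\frac{x_2^2}{1-c^2}<1\Big\}$$
be the ellipse with vertices $\pm1$ and foci $\pm c$. Its Schwarz function,
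$$S(z)=\frac{(2-c^2)z-2\sqrt{1-c^2}\,\sqrt{z^2-c^2}}{c^2},$$
is holomorphic in $\mathbb C\setminus[-c,c]$. We show that its singularities, which lie inside the fluid, can be a true obstruction.

\begin{proposition}\label{ellipse}
There is an absolute constant $C_*$ such that, for all $c\in(0,1)$ and $T,\nu,\kappa>0$, the following hold.
\begin{itemize}
\item[(i)] If the control region $\omega$ contains $[-c,c]$, then Goal \ref{goal} is fulfilled.
\item[(ii)] If the distance from $\omega$ to one of the vertices $\pm1$ is at least $C_*(1-c)$, then every solution of \eqref{sys} with $u(T)=0$ satisfies $\theta(T)=0$ in $D_\omega$.
\end{itemize}
\end{proposition}

Thus, in a very elongated ellipse, a suitable control region must come close to both ends.

\begin{proof}
For (i), apply Theorem \ref{th:main} with $\gamma$ a thin confocal ellipse.

For (ii), we may assume by symmetry that the vertex is $z_0=1$. Put $d=1-c$ and $C_*=3/\delta_0$. Then
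$$\delta\geqslant3d,\qquad A_0d^2/R^2\leqslant1/1152,\qquad c\geqslant1/2,$$
the last inequality because $R\leqslant2$. On $(c,1]$ we have $S'\leqslant-1$, and $S'$ is unbounded near $c$. Moreover,
$$\int_c^1|S'|=S(c)-1=\frac{(2+c)\,d}{c}\leqslant5d .$$
We shall carry the hypotheses of Proposition \ref{refl} from the vertex to the focus.

Apply Proposition \ref{vekua} with $\mathcal G=\Omega\cap B_\delta$, and put $Y_n(z)=V_n(z,1)$. Let $\mathcal K$ be the convex hull of the point $1$ and the closed disc of centre $c$ and radius $d/2$. Since $\operatorname{dist}(c,\Gamma)=d$, we have $\mathcal K\subset\mathcal G\cup\{1\}$. Let $\mathcal Z$ consist of $c$ and of the points $\zeta\in\mathcal K$ with $\operatorname{Re}\zeta>c$ and $\int_{[1,\zeta]}|S'|<6d$. This set is star-shaped with respect to $1$, and it contains $[c,1]$ and a neighbourhood of $(c,1)$. On $\mathcal K\times\mathcal Z$, consider the system
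\begin{equation}\label{darboux}
W_n(z,\zeta)=Y_n(z)-Y_n(\zeta)+\int_\zeta^z\!\int_1^\zeta S'(\zeta')\,W_{n+1}(z',\zeta')\,d\zeta'\,dz'\qquad(n\geqslant0),
\end{equation}
with integrals along segments. By induction, the $j$-th power of the integral operator sends a function bounded by $1$ to a function bounded by
$$\frac1{j!^2}\big(|1-\zeta|+|z-\zeta|\big)^j\Big(\int_{[1,\zeta]}|S'|\Big)^j\leqslant\frac{(18d^2)^j}{j!^2}.$$
Since $18d^2\cdot16A_0/R^2\leqslant1/4$, the Neumann series for \eqref{darboux} converges uniformly, and $|W_n|\leqslant C(16A_0/R^2)^nn!^2$. Each $W_n$ is continuous on $\mathcal K\times[c,1]$ and holomorphic in $z$ inside $\mathcal K$. It is jointly holomorphic near the points $(\zeta,\zeta)$ with $\zeta\in(c,1)$.

We claim that
\begin{equation}\label{ident}
(\partial_zW_n)(\zeta,\zeta)=a_n(\zeta)\qquad(c<\zeta<1).
\end{equation}
The harmonic function \eqref{lift} vanishes on an analytic surface, so it is analytic across that surface \cite{MN}. By Cauchy's inequalities, the $V_n$ extend holomorphically to a common bidisc around $(1,1)$, with $|V_n|\leqslant C^{n+1}n!^2$. There, $V_n(z,S(z))=0$. Hence the functions $V_n(z,S(\zeta))$ solve \eqref{darboux} near $(1,1)$, and iterating \eqref{darboux} shows that they equal $W_n$ near that point. The holomorphic functions $(\partial_zV_n)(\zeta,S(\zeta))$ and $a_n(\zeta)$ agree on an arc of $\Gamma$, so \eqref{ident} holds near $\zeta=1$. It then holds on $(c,1)$ by analyticity.

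Now take $\Sigma=\{|\alpha|\leqslant d/4\}$, $I=[0,d/4]$, $q=1$, and
$$r(\beta)=S'(c+\beta),\quad U_n(\alpha,\beta)=W_n(c+\alpha,c+\beta),\quad F_n(\alpha)=U_n(\alpha,0),\quad G_n(\alpha)=a_n(c+\alpha).$$
By \eqref{darboux}, $U_n(\beta,\beta)=0$ and $\partial_\alpha U_n(\alpha,\beta)=F_n'(\alpha)+\int_0^\beta r(\beta')U_{n+1}(\alpha,\beta')\,d\beta'$. Together with \eqref{ident}, this gives \eqref{R1} and \eqref{R2}. The bounds on $F_n$ follow from Cauchy's inequalities.

The function $r$ is integrable but tends to $-\infty$ at $0$, so the conclusion of Proposition \ref{refl} fails. Hence all the $G_n$ with $n\geqslant1$ vanish to infinite order at $0$. The corresponding $a_n$ then vanish on the connected set $\Omega\cap B_{R/2}$. By Propositions \ref{constraint} and \ref{gev}, $\theta(T)=0$ in $D_\omega$.
\end{proof}

\section{Further results, comments, open problems}

\paragraph{Instability with respect to the domain.} Fix $\Omega$ and a control region $\omega$. Then $\Omega$ is a $C^\infty$ limit of domains with non-analytic boundary, where Goal \ref{goal} fails. It is also a $C^\infty$ limit of domains where Goal \ref{goal} is fulfilled with the same $\omega$. To see this, let $\Phi$ map the unit disc conformally onto $\Omega$, with $\Phi(0)\in\omega$. Its Taylor polynomials $\Phi_N$ converge to $\Phi$ in $C^\infty$ on the closed disc, so they are embeddings for large $N$. The Schwarz function of the image is given by $S(\Phi_N(\zeta))=\overline{\Phi_N(1/\bar\zeta)}$, and its only singularity in the domain is $\Phi(0)$. Theorem \ref{th:main} applies with $\gamma$ a small circle around that point.

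\paragraph{The role of the force.} Boussinesq systems can be null controlled with fewer controls than in \eqref{sys} (see \cite{Ca,HS}). However, Goal \ref{goal} fails in every domain if one imposes $f=0$. In that case $\theta\in H^1(T/2,T;L^2(\Omega))$, so $\partial_tu$ is continuous near $T$ with values in $H^1_0(\Omega)^2$. If $u(T)=0$, then $\partial_1\theta(T)=\operatorname{curl}\partial_tu(T)=\Delta\psi$ for some $\psi\in H^2_0(\Omega)$. Testing with $x_1$ gives $\int_\Omega\theta(T)=0$.

\paragraph{Optimal control regions.} We have not characterized the suitable control regions of a given analytic domain. For instance, we do not know whether Goal \ref{goal} can be fulfilled in the unit disc when $\omega$ is a small disc away from the centre.

\paragraph{Other systems.} Our proof uses complex variables, and it uses the fact that the temperature solves an uncoupled equation near the wall. It does not cover the three-dimensional case, the nonlinear Boussinesq system, or the linearization around a stratified state. We leave open whether analyticity of the wall is necessary in these settings.

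\end{document}
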